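\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\operatorname{\mathbf E}}
\newcommand{\Prob}{\operatorname{\mathbf{Pr}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fb}{\bar F}
\newcommand{\ps}{\mathbf p}
\newcommand{\qs}{\mathbf q}
\newcommand{\Ps}{\mathbf P}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\CS}{CS}
\DeclareMathOperator{\SW}{SW}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Can Unstable Prices Be Cheaper?\\ Price Floors for Presentation Design and the Amazon Buy Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
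A platform can stabilize prices by using them to decide which seller is easy to inspect, as Amazon does with its Buy Box. We ask whether buyers would do better under a design that lets prices fluctuate. We work in the search model of Friedler, Fu, Karlin and Tang, with $m$ sellers and i.i.d.\ values on $[V,V+1]$, $V\ge2$, and we allow every mechanism that maps prices to inspection costs of at most~$c$. Let $t^*$ be their lower bound on a common stable price. For log-concave value densities, we prove that the buyer pays at least $t^*$ in expectation in every symmetric mixed equilibrium of every mechanism, and in every Nash equilibrium when $m=2$. Equality requires that all sellers post $t^*$. The same holds for all correlated equilibria if the density is also nondecreasing or $m$ exceeds an explicit threshold (with $V\ge3$ when $m=2$). Over these equilibria, a threshold rule maximizes consumer surplus among all mechanisms. Whenever a Buy Box can sustain a common price, the one that sustains $t^*$ is optimal among Buy Box designs and is strictly better for buyers than the plain presentation. Without log-concavity fluctuating prices can be cheaper, but in no coarse correlated equilibrium does the expected payment fall below $t^*/10$.
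\end{abstract}

\section{Introduction}

On a retail platform, a buyer sees prices at a glance, but needs time to find out how well an offer suits her. She therefore looks at cheap offers first, and a seller gains a discrete share of the market by undercutting a rival by a cent. \citet{FFKT} made this precise in a version of the model of \citet{Wolinsky} with visible prices. In the \emph{plain presentation}, where every seller costs $c$ to inspect, no common price is an equilibrium. A platform that waives the inspection cost of one seller, chosen according to the posted prices, can restore such an equilibrium. When it can, the prices it sustains form an interval with an explicit lower endpoint~$t^*$.

This identifies the best of the stable, symmetric outcomes. It does not tell us whether the buyer should want a stable outcome in the first place. Undercutting is a form of competition, and a mechanism that ends it might leave her paying more.

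\paragraph{The Buy Box and Its Alternatives.}
The obvious alternatives to a stabilizing Buy Box are to feature nobody and to feature the cheapest seller. Under either one, symmetric sellers must randomize. The resulting price distributions are regarded as intractable \citep{AZ11,Armstrong17,SS26}, and \citet{FFKT} do not compare the buyer's surplus across the two regimes.

There are many other alternatives. A platform could encourage occasional deep discounts and steer the buyer toward whoever offers one. Sales would then concentrate at low prices, and the average price paid would be well below the average price posted. This can work: Proposition~\ref{prop:example} gives a market in which it beats every common stable price. To evaluate the Buy Box, we thus need a bound that holds across mechanisms and does not require solving for their equilibria.

\paragraph{Our Contributions.}
We consider all \emph{presentation mechanisms}, that is, all randomized maps from price profiles to inspection costs in $[0,c]$. As in \citet{FFKT}, values are i.i.d.\ on $[V,V+1]$ with $V\ge2$, and $c$ is less than the mean value minus~$V$.

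Our first result is that, for log-concave densities, $t^*$ is a floor on the expected payment even when sellers randomize (Theorem~\ref{thm:nash}). It covers every mechanism, every symmetric mixed equilibrium with any number $m$ of sellers, and every Nash equilibrium with two sellers. Among these equilibria, the floor is reached only when all sellers post $t^*$ with certainty. Stability is thus necessary for the lowest expected payment.

Our second result drops both symmetry and independence of the sellers' strategies (Theorem~\ref{thm:ce}). Let $\theta$ be the buyer's reservation value at inspection cost~$c$. Besides log-concavity, assume that the density is nondecreasing up to $\theta$ or that $(m+1)\Prob[v>\theta]\ge3$, and assume $V\ge3$ if $m=2$. Then in every correlated equilibrium of every mechanism, the buyer's payment $Y$ satisfies
\[
\E[Y]\ \ge\ t^*+\E\left[\frac{(Y-t^*)^2}{Y+x^*}\right],
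\]
where $x^*\in(0,1)$ is a constant of the market. Volatility in the payment therefore raises the floor. Up to a term proportional to regret, the inequality also holds for sellers who learn with low swap regret, even if the platform changes its mechanism in every round.

These bounds solve the platform's design problem over the equilibria they cover (Theorem~\ref{thm:surplus}). Among all presentation mechanisms, consumer surplus is maximized by imposing the cost $c$ on exactly those sellers who price above~$t^*$. Among mechanisms with a single prominent seller, it is maximized by the dictator mechanism of \citet{FFKT}, provided that mechanism sustains some common price. With two sellers and a log-concave density it always does. In that case the buyer pays strictly less than in the plain presentation, and her surplus is higher by more than~$c$.

Log-concavity cannot be dropped from these exact results. For every continuous value distribution, however, the expected payment is at least $t^*/10$ in every coarse correlated equilibrium of every mechanism (Theorem~\ref{thm:general}).

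\subsection*{Related Works}

The model, the price $t^*$ and the dictator and threshold mechanisms are due to \citet{FFKT}, whose positive results concern symmetric pure equilibria. The other closely related work is \citet{CHL25}, where a platform ranks two sellers as a function of their prices. For uniform values and small search costs, they show that the lowest symmetric price is best for consumers among pure equilibria, including asymmetric ones. Our inequality~\eqref{eq:budget} is a mixed-strategy form of their constraint on ``virtual demands''. Their values lie in $[0,1]$, so the option of not buying matters, and their result is not a special case of ours.

Other recent work on this design problem also studies pure equilibria. \citet{LL26} find the consumer-optimal personalized search design when prices are hidden until inspection. \citet{YHD26} implement a commission-maximizing price when only the featured offer sells. \citet{JRW23} study how steering rules affect sellers who use pricing algorithms, and \citet{AZ22} study the related problem of designing consumers' information.

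The literature on price-directed search gains tractability by changing the values. \citet{AZ11} use negatively correlated values, \citet{DZ18} use binary ones, and \citet{CDK18} and \citet{HMP18} add a component that the buyer observes in advance. We keep continuous i.i.d.\ values, and bound the mixed equilibria without computing them.

Two of our tools come from outside economics. Lemma~\ref{lem:margin} adapts an argument from ranking and selection, where it shows that the expected size of a selected subset is largest for identical populations \citep{Gupta65,GP72}. The new difficulty here is an atom created by costly search. Lemma~\ref{lem:gap} is an analog, for the top two of $m$ samples, of the inequality of \citet{AY95} for two samples.

\subsection*{Organization}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:nash} and~\ref{sec:ce} establish the price floor for mixed and correlated equilibria. Section~\ref{sec:general} treats arbitrary distributions, and Section~\ref{sec:welfare} derives the optimal mechanisms. Proofs not given in the text are in the appendix.

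\section{Model and Preliminaries}
\label{sec:prelim}

A unit-demand buyer faces $m\ge2$ sellers with zero production costs. Her values $v_1,\dots,v_m$ are i.i.d.\ from a continuous distribution $F$ whose support has minimum $V\ge2$ and maximum $V+1$. We write $\Fb=1-F$. Fix $c$ with $0<c<\E[v]-V$, and define $\theta\in(V,V+1)$ by $\E[(v-\theta)^+]=c$. Let
\[
a:=\Fb(\theta)\in(0,1),\qquad w_i:=\min(v_i,\theta).
\]
We write $v$ and $w$ for generic copies of $v_i$ and $w_i$. These assumptions hold throughout.

\paragraph{Order of Actions.}
The platform commits to a \emph{presentation mechanism}, a measurable and possibly randomized map from price profiles $\ps\in[0,\infty)^m$ to inspection costs $(c_1,\dots,c_m)\in[0,c]^m$. The sellers then post prices. The buyer sees all prices and costs and searches optimally. She pays $c_i$ to learn $v_i$, and may buy from any inspected seller or leave.

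The \emph{plain presentation} always sets every $c_i=c$. A \emph{prominence mechanism} sets at most one cost to $0$ and the others to~$c$. Two examples are \emph{Lowest Price First} (LPF), which makes a uniformly random cheapest seller prominent, and \emph{Dictator-$t$}, which makes a uniformly random seller with price exactly $t$ prominent.

\paragraph{Optimal Sequential Search.}
The buyer follows the index policy of \citet{Weitzman}, with any measurable tie-breaking. Let $\theta_i\in[\theta,V+1]$ solve $\E[(v-\theta_i)^+]=c_i$, and let $\kappa_i=\min(v_i,\theta_i)-p_i$. We use the following description of the outcome \citep{KWW16,Armstrong17,CDK18}. The buyer purchases from a seller with the largest $\kappa_i$ if that number is positive, and does not purchase if it is negative. Her expected utility is $\E[\max_i\kappa_i^+]$, and no search policy obtains more.

\paragraph{Equilibria and Objectives.}
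Let $D_i(\ps)$ be the probability that seller $i$ sells, and let $\Rev_i(\ps)=p_iD_i(\ps)$. A random price profile $\Ps$ is an \emph{$\epsilon$-correlated equilibrium} if, for every $i$ and every measurable $\varphi:[0,\infty)\to[0,\infty)$,
\[
\E[\Rev_i(\varphi(P_i),\Ps_{-i})]\le\E[\Rev_i(\Ps)]+\epsilon .
\]
It is a \emph{correlated equilibrium} if $\epsilon=0$, and a \emph{Nash equilibrium} if in addition the prices are independent. A Nash equilibrium is \emph{symmetric} if the prices are identically distributed; the mechanism need not be anonymous. A \emph{coarse correlated equilibrium} satisfies the inequality with $\epsilon=0$ for constant~$\varphi$.

Let $Y$ be the price the buyer pays, with $Y=0$ if she does not buy. The social welfare $\SW$ is the expected value of the item bought minus the inspection costs paid. The consumer surplus is $\CS=\SW-\E[Y]$.

\paragraph{Guaranteed Demand.}
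However a seller is presented, the buyer can inspect it for at most~$c$. This limits how far a mechanism can reduce its demand. Define
\[
L(p;\qs_{-i}):=\E\Big[\prod_{j\ne i}F(w-p+q_j)\Big],
\]
and let $\qs\wedge s$ be the profile with coordinates $\min(q_j,s)$.

\begin{lemma}\label{lem:guarantee}
Under every presentation mechanism, $D_i(p,\qs_{-i})\ge L(p;\qs_{-i}\wedge V)$. If $p\le V$, then also $D_i(p,\qs_{-i})\ge L(p;\qs_{-i})$.
\end{lemma}

\begin{proof}
We have $\kappa_i\ge w_i-p$ and $\kappa_j\le v_j-q_j$. So $i$ sells if $w_i-p$ is positive and exceeds $v_j-q_j$ for all $j\neq i$. Both conditions hold if $w_i-p>v_j-\min(q_j,V)$ for all $j\ne i$. When $p\le V$, positivity holds almost surely.
\end{proof}

\paragraph{The Benchmark Price.}
The guaranteed demand of a seller who charges $x$ more than each rival is
\[
\D(x):=\E[F^{m-1}(w-x)].
\]
This function is continuous and nonincreasing, and it is positive exactly when $x<\theta-V$. Also $\D(0)<\E[F^{m-1}(v)]=1/m$. Hence the maximum
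\[
t^*:=\max_{x\ge0}\frac{x\D(x)}{1/m-\D(x)}
\]
is positive and is attained at some $x^*\in(0,\theta-V)$, which we fix. Equivalently,
\begin{equation}\label{eq:tstar}
(t^*+x)\D(x)\le t^*/m\quad\text{for all }x\ge0,\text{ with equality at }x=x^*.
\end{equation}
By Theorem~4 of \citet{FFKT}, if the set $T(c)$ of common prices sustained by dictator mechanisms is nonempty, then its minimum is~$t^*$.

Let $r:=\max_{x\ge0}x\D(x)>0$. By Lemma~\ref{lem:guarantee}, a seller who posts a maximizer earns at least $r$ whatever the platform and the rivals do. We call this the \emph{safe price}.

\begin{lemma}\label{lem:gap}
Let $\xi(x):=1-m\D(x)$. For all $x>0$ and integers $K\ge1$,
\[
\xi(x)\ge 1/\lceil 1/x\rceil\qquad\text{and}\qquad \xi(Kx)\le(2K+1)\,\xi(x).
\]
In particular, $t^*<1$.
\end{lemma}

\paragraph{Log-Concavity.}
We say that values are \emph{log-concave} if $F$ has a density $f$ that is positive and log-concave on $(V,V+1)$ and zero elsewhere. Marginals of log-concave functions are log-concave \citep{Prekopa}. So in this case $F$ and $\Fb$ are log-concave, and the hazard rate $h=f/\Fb$ is nondecreasing below $V+1$. The density is bounded, so $F$ is Lipschitz. We write $\eta:=h(\theta)=f(\theta)/a$ and take $F^0\equiv1$. Every log-concave function $g\ge0$ satisfies
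\begin{equation}\label{eq:lc}
g(y)\,g(y+s+s')\le g(y+s)\,g(y+s')\qquad\text{for all }s,s'\ge0.
\end{equation}

\section{A Price Floor for Mixed Equilibria}
\label{sec:nash}

\begin{theorem}\label{thm:nash}
Suppose values are log-concave. Consider any presentation mechanism and any Nash equilibrium, and suppose that the equilibrium is symmetric or that $m=2$. Then $\E[Y]\ge t^*$, with equality only if every seller posts $t^*$ almost surely.
\end{theorem}

A seller who randomizes earns the same revenue at almost every price it uses, so its demand is inversely proportional to its price, whatever the mechanism. In a symmetric equilibrium, the expected payment is therefore at most the \emph{harmonic} mean of the price distribution. The next lemma bounds the revenue from a deviation in terms of this mean alone.

\begin{lemma}\label{lem:deviation}
Suppose values are log-concave, and let $0<\tau\le t^*$. There are a price $p$ and a number $\gamma>0$ with the following property. If a seller's rivals post independent copies of a random price $P>0$ with $\E[1/P]<\infty$, then under any presentation mechanism the expected revenue from posting $p$ is at least
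\[
\frac{\tau}{m}+\gamma\,\big(1-\E[\tau/P]\big).
\]
It is strictly larger unless $\tau=t^*$ and $P=t^*$ almost surely.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Let $\pi_i\ge r>0$ be seller $i$'s equilibrium revenue. Almost every price it posts earns $\pi_i$. Thus $P_i>0$ almost surely, and the probability of a sale given $P_i$ is $\pi_i/P_i$. The buyer makes at most one purchase, so
\begin{equation}\label{eq:budget}
\sum_i\pi_i\E[1/P_i]\le1.
\end{equation}
Suppose $\tau:=\E[Y]=\sum_i\pi_i$ is at most $t^*$, and let $u_i=\E[\tau/P_i]$. Then $\sum_i\pi_i(1-u_i)\ge0$.

If the equilibrium is symmetric, the $u_i$ are equal and at most~$1$. Lemma~\ref{lem:deviation} gives $\pi_i\ge\tau/m$ for every~$i$. The $\pi_i$ sum to $\tau$, so none of these bounds is strict.

If $m=2$, the lemma gives $\pi_1\ge\tau/2+\gamma(1-u_2)$ and $\pi_2\ge\tau/2+\gamma(1-u_1)$. Multiplying by $\pi_2$ and $\pi_1$ respectively and adding,
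\[
2\pi_1\pi_2\ \ge\ \frac{\tau^2}2+\gamma\sum_i\pi_i(1-u_i)\ \ge\ \frac{(\pi_1+\pi_2)^2}2\ \ge\ 2\pi_1\pi_2 .
\]
Again neither bound is strict. In both cases, $\tau=t^*$ and all prices equal $t^*$ almost surely.
\end{proof}

To prove Lemma~\ref{lem:deviation}, we bound the demand that one rival takes from the deviator as that rival's price varies. We would like this quantity to be log-concave. It need not be, because $w$ has an atom at~$\theta$. However, it becomes log-concave once the rival's values above $\theta$ are given an exponential tail. This change only strengthens the rival, and has no effect near the benchmark prices.

\begin{lemma}\label{lem:logconcave}
Suppose values are log-concave, and let $0<x<\theta-V$. Define $G(z)=\Fb(z)$ for $z\le\theta$ and $G(z)=ae^{-\eta(z-\theta)}$ for $z>\theta$. Then
\[
S(\delta):=\E\big[F^{m-2}(w-x)\,G(w-x+\delta)\big]
\]
is a log-concave function of $\delta\in\mathbb R$.
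\end{lemma}

\section{A Price Floor for Correlated Equilibria}
\label{sec:ce}

Sellers who run pricing algorithms need not behave symmetrically, and a shared history can correlate their prices. We now allow both.

\begin{theorem}\label{thm:ce}
Suppose values are log-concave, $V\ge3$ if $m=2$, and at least one of the following holds:
\begin{enumerate}[(i)]
\item $f$ is nondecreasing on $(V,\theta]$;
\item $(m+1)a\ge3$.
\end{enumerate}
Then in every $\epsilon$-correlated equilibrium of every presentation mechanism,
\begin{equation}\label{eq:volatility}
\E[Y]\ \ge\ t^*+\E\left[\frac{(Y-t^*)^2}{Y+x^*}\right]-m\Big(1+\frac{t^*}{x^*}\Big)^2\epsilon .
\end{equation}
If $\epsilon=0$ and $\E[Y]=t^*$, then every seller posts $t^*$ almost surely.
\end{theorem}

Condition~(i) holds for all $m$ and $c$ when $f$ is uniform or proportional to $e^v$, the two examples of \citet{FFKT}. For any fixed $F$ and $c$, condition~(ii) holds once $m\ge3/a-1$.

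The proof uses the deviation that raises a seller's price by $x^*$, whatever that price is, with a correction for prices above~$V$. We divide the incentive constraint at price $q$ by $q+x^*$ and sum over sellers. One side becomes $\E[Y/(Y+x^*)]$. The other is at least the total guaranteed demand after the $m$ separate deviations. The main step shows that this total is smallest when all prices are equal. Concavity of $y/(y+x^*)$ then gives the theorem.

\begin{lemma}\label{lem:margin}
Suppose values are log-concave and (i) or (ii) holds. For every $x\in(0,\theta-V)$ and every price profile $\qs$,
\[
\sum_{i=1}^m L(q_i+x;\qs_{-i})\ \ge\ m\D(x).
\]
\end{lemma}

Because the argument works profile by profile, the mechanism may change over time. Consider $N$ rounds with price profiles $\ps^1,\dots,\ps^N$ and arbitrary presentation mechanisms, and let $\Rev_i^n$ be the revenue function in round~$n$. The \emph{swap regret} of seller $i$ \citep{BM07} is
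\[
\sup_\varphi\sum_{n=1}^N\big(\Rev^n_i(\varphi(p_i^n),\ps^n_{-i})-\Rev^n_i(\ps^n)\big).
\]

\begin{corollary}\label{cor:learning}
Under the assumptions of Theorem~\ref{thm:ce}, if every seller has swap regret at most $\epsilon N$, then \eqref{eq:volatility} holds for the payment $Y$ of a fresh buyer who faces a uniformly random round.
\end{corollary}

\section{Arbitrary Value Distributions}
\label{sec:general}

When values are bimodal, the buyer can strictly prefer fluctuating prices.

\begin{proposition}\label{prop:example}
There is an instance with two sellers and continuous $F$ in which $t^*=0.35$ and Dictator-$t^*$ sustains $t^*$, while another anonymous prominence mechanism has a symmetric mixed equilibrium with $\E[Y]=0.30$ and strictly higher consumer surplus.
\end{proposition}

The saving is limited to a constant factor, independent of the distribution, the inspection cost and the number of sellers.

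\begin{theorem}\label{thm:general}
For every continuous $F$ as in Section~\ref{sec:prelim}, every presentation mechanism and every coarse correlated equilibrium, $\E[Y]\ge mr\ge t^*/10$.
\end{theorem}

If $t^*$ is much larger than $x^*$, a seller loses little demand by raising its price by $x^*$. By Lemma~\ref{lem:gap}, it then keeps a constant fraction of its share after an increase of order $t^*$, even if its rivals charge nothing.

\section{Analysis of Welfare and Surplus}
\label{sec:welfare}

We now use the price floors to identify optimal mechanisms. The first is a variant of the threshold mechanism of \citet{FFKT} that rewards all eligible sellers at once.

\begin{definition}
The \emph{Demotion-$t$} mechanism sets $c_i=0$ if $p_i\le t$, and $c_i=c$ otherwise.
\end{definition}

\begin{proposition}\label{prop:attain}
Suppose values are log-concave. For every $m$, the profile $(t^*,\dots,t^*)$ is an equilibrium of Demotion-$t^*$. For $m=2$, it is also an equilibrium of Dictator-$t^*$.
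\end{proposition}

Let $W:=\E[\max_iw_i]$.

\begin{theorem}\label{thm:surplus}
Suppose values are log-concave. The following hold for every equilibrium covered by Theorem~\ref{thm:nash}, and for every equilibrium covered by Theorem~\ref{thm:ce} with $\epsilon=0$.
\begin{enumerate}[(a)]
\item Under any presentation mechanism, $\CS\le\E[\max_iv_i]-t^*$. An equilibrium of Demotion-$t^*$ attains this bound.
\item Under any prominence mechanism, $\CS\le W+c-t^*$. An equilibrium of Dictator-$t^*$ attains this bound whenever $T(c)\ne\emptyset$, and in particular when $m=2$.
\item Under LPF, $\E[Y]>t^*$ and $\CS<W+c-t^*$. Under the plain presentation, $\E[Y]>t^*$ and $\CS<W-t^*$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) show that a stabilizing Buy Box helps the buyer in two separate ways. It saves her the cost of one inspection, and it lowers the expected price. Part~(a) shows that a platform able to display all sellers at no cost needs search friction only as a threat: in the optimal equilibrium, the buyer pays no inspection cost and gets her favorite product.

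\section{Conclusion}

The price $t^*$ was introduced as the lowest common price that a Buy Box can hold in place. We have shown that, for log-concave values, it also bounds the expected payment in a large class of mixed and correlated equilibria, under all presentation mechanisms. Within this class, the buyer's best outcome has a single stable price.

Some cases remain open. When neither (i) nor (ii) holds, we have not proved the exact floor for correlated equilibria, or for asymmetric Nash equilibria with $m\ge3$. The same is true of correlated equilibria with $m=2$ and $V<3$. In these cases our bound is $t^*/10$, and we have not optimized the constant. When $T(c)$ is empty, Theorem~\ref{thm:surplus}(b) bounds the surplus that one prominent position can deliver, but does not identify the best way to assign it.

\begin{thebibliography}{99}

\bibitem[Alon and Yuster(1995)]{AY95}
N.~Alon and R.~Yuster. The 123 theorem and its extensions. \emph{Journal of Combinatorial Theory, Series A}, 72, 1995.

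\bibitem[Armstrong(2017)]{Armstrong17}
M.~Armstrong. Ordered consumer search. \emph{Journal of the European Economic Association}, 15, 2017.

\bibitem[Armstrong and Zhou(2011)]{AZ11}
M.~Armstrong and J.~Zhou. Paying for prominence. \emph{Economic Journal}, 121, 2011.

\bibitem[Armstrong and Zhou(2022)]{AZ22}
M.~Armstrong and J.~Zhou. Consumer information and the limits to competition. \emph{American Economic Review}, 112, 2022.

\bibitem[Blum and Mansour(2007)]{BM07}
A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 2007.

\bibitem[Chen et~al.(2025)]{CHL25}
X.~Chen, J.~Huang, and Y.~Lian. The limits of search algorithms. arXiv:2503.03497, 2025.

\bibitem[Choi et~al.(2018)]{CDK18}
M.~Choi, A.~Y. Dai, and K.~Kim. Consumer search and price competition. \emph{Econometrica}, 86, 2018.

\bibitem[Ding and Zhang(2018)]{DZ18}
Y.~Ding and T.~Zhang. Price-directed consumer search. \emph{International Journal of Industrial Organization}, 58, 2018.

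\bibitem[Friedler et~al.(2025)]{FFKT}
O.~Friedler, H.~Fu, A.~Karlin, and A.~Tang. Price stability and improved buyer utility with presentation design: A theoretical study of the Amazon Buy Box. arXiv:2504.14793, 2025.

\bibitem[Gupta(1965)]{Gupta65}
S.~S. Gupta. On some multiple decision (selection and ranking) rules. \emph{Technometrics}, 7, 1965.

\bibitem[Gupta and Panchapakesan(1972)]{GP72}
S.~S. Gupta and S.~Panchapakesan. On a class of subset selection procedures. \emph{Annals of Mathematical Statistics}, 43, 1972.

\bibitem[Haan et~al.(2018)]{HMP18}
M.~A. Haan, J.~L. Moraga-Gonz\'alez, and V.~Petrikait\.e. A model of directed consumer search. \emph{International Journal of Industrial Organization}, 61, 2018.

\bibitem[Johnson et~al.(2023)]{JRW23}
J.~P. Johnson, A.~Rhodes, and M.~Wildenbeest. Platform design when sellers use pricing algorithms. \emph{Econometrica}, 91, 2023.

\bibitem[Kleinberg et~al.(2016)]{KWW16}
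R.~Kleinberg, B.~Waggoner, and E.~G. Weyl. Descending price optimally coordinates search. In \emph{ACM Conference on Economics and Computation}, 2016.

\bibitem[Lee and Li(2026)]{LL26}
J.~Lee and W.~Li. Buyer-optimal search and oligopoly pricing. arXiv:2612.31792, 2026.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 34, 1973.

\bibitem[Sato and Shirakawa(2026)]{SS26}
H.~Sato and R.~Shirakawa. Feasible search behavior. arXiv:2609.16431, 2026.

\bibitem[Weitzman(1979)]{Weitzman}
M.~L. Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 47, 1979.

\bibitem[Wolinsky(1986)]{Wolinsky}
A.~Wolinsky. True monopolistic competition as a result of imperfect information. \emph{Quarterly Journal of Economics}, 101, 1986.

\bibitem[Yang et~al.(2026)]{YHD26}
L.~Yang, T.~Horel, and M.~A. Dahleh. Designing information and downstream allocation: The case of Amazon's Buy Box. arXiv:2612.03200, 2026.

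\end{thebibliography}

\appendix

\section{Omitted Proofs from Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\Gamma$ be the difference between the largest and the second largest of $w_1,\dots,w_m$. Since $w_i-x\le\theta$, we have $w_j<w_i-x$ exactly when $v_j<w_i-x$. Hence $\Prob[\Gamma>x]=m\D(x)$, that is, $\xi(x)=\Prob[\Gamma\le x]$.

Cover $(V,V+1]$ by the cells $I_k=(V+(k-1)x,\,V+kx]$ for $1\le k\le n:=\lceil1/x\rceil$. For $k\le l$, let $e_{kl}$ be the probability that the second largest $w_i$ lies in $I_k$ and the largest lies in $I_l$. Then $\sum_ke_{kk}\le\xi(x)$. We claim that
\begin{equation}\label{eq:cells}
e_{kl}\le e_{kk}+e_{ll}\qquad\text{for }k<l.
\end{equation}

Let $\beta_k=\Prob[w\le V+kx]$, which is positive for $k\ge1$. Generate the $w_i$ from independent uniform variables by the quantile transform, so that $I_k$ corresponds to $(\beta_{k-1},\beta_k]$. The top two uniform variables have joint density $m(m-1)y^{m-2}$ on $0<y<z<1$. Put $M=\int_{\beta_{k-1}}^{\beta_k}y^{m-2}\dd y$ and $\ell=\beta_l-\beta_{l-1}$. Then
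\[
\frac{e_{kl}}{m(m-1)}=M\ell,\qquad
\frac{e_{ll}}{m(m-1)}\ge\frac{\beta_k^{m-2}\ell^2}{2},\qquad
\frac{e_{kk}}{m(m-1)}\ge\frac{M^2}{2\beta_k^{m-2}} .
\]
The last bound uses $y^{m-2}\ge y^{m-2}(z/\beta_k)^{m-2}$ for $z\le\beta_k$. The AM--GM inequality now gives~\eqref{eq:cells}.

Summing over all pairs of cells gives $1\le n\sum_ke_{kk}\le n\,\xi(x)$. If $\Gamma\le Kx$, the two cells satisfy $l-k\le K$. Each cell is within $K$ of at most $2K$ others, so $\xi(Kx)\le(2K+1)\sum_ke_{kk}\le(2K+1)\xi(x)$. Finally,
\[
t^*=x^*\Big(\frac1{\xi(x^*)}-1\Big)\le x^*\big(\lceil1/x^*\rceil-1\big)<1.\qedhere
\]
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:nash}}

Given $x\in(0,\theta-V)$, put $b=\theta-x>V$ and $\psi(y)=F^{m-2}(y)f(y+x)$. The function $\psi$ is log-concave and $\psi(b)>0$. Let $\nu$ be the measure defined by
\[
\int g\dd\nu=\E[F^{m-2}(w-x)\,g(w-x)].
\]
It has density $\psi$ on $(-\infty,b)$, an atom of mass $aF^{m-2}(b)=\psi(b)/\eta$ at $b$, and no mass above~$b$.

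\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
The function $G$ is positive, nonincreasing and Lipschitz, and it is differentiable except possibly at~$V$. Its hazard rate $k=-G'/G$ equals $h$ up to $\theta$ and $\eta$ afterwards. So $k$ is nondecreasing and at most $\eta$, which gives
\begin{equation}\label{eq:decay}
G(z+s)\ge G(z)e^{-\eta s}\qquad\text{for }s\ge0.
\end{equation}

Let $\mu_\delta$ be the measure with density $G(z)\psi(z-\delta)$ on $(-\infty,b+\delta)$ and an atom of mass $G(b+\delta)\psi(b)/\eta$ at $b+\delta$. Its total mass is $S(\delta)=\int G(y+\delta)\dd\nu(y)$. The function $S$ is positive, nonincreasing and Lipschitz, and $-S'(\delta)=\int k\dd\mu_\delta$ for $\delta\ne V-b$. Since $k$ is nondecreasing, it suffices to show that the probability measure $\mu_\delta/S(\delta)$ is stochastically nondecreasing in $\delta$. Indeed, $-S'/S$ is then nondecreasing.

Fix $\delta<\delta'$. Put $d=\delta'-\delta$, $z_0=b+\delta$ and $\rho=S(\delta')/S(\delta)\le1$. We must show that
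\[
M(z):=\mu_{\delta'}\big((-\infty,z)\big)-\rho\,\mu_\delta\big((-\infty,z)\big)\le0\qquad\text{for all }z.
\]
For $z>z_0$, the subtracted term equals $S(\delta')$, and the claim is immediate. For $z\le z_0$,
\[
M(z)=\int_{-\infty}^{z-\delta}G(y+\delta)\,\big[\psi(y-d)-\rho\,\psi(y)\big]\dd y .
\]
By \eqref{eq:lc}, the ratio $\psi(y-d)/\psi(y)$ is nondecreasing on the interval $\{y\le b:\psi(y)>0\}$. To the left of that interval both terms in the bracket vanish. So the integrand changes sign at most once, from negative to positive.

If $\psi(b-d)\le\rho\,\psi(b)$, the integrand is never positive and we are done. Otherwise, the sign pattern gives $M(z)\le\max(0,M(z_0))$ for $z\le z_0$. In this case log-concavity and $\rho\le1$ imply $\psi\ge\rho\,\psi(b)$ on $[b-d,b]$. Together with \eqref{eq:decay}, this yields
\begin{align*}
\mu_{\delta'}\big([z_0,\infty)\big)
&=\int_0^dG(z_0+s)\,\psi(b-d+s)\dd s+G(z_0+d)\frac{\psi(b)}\eta\\
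&\ge\rho\,\psi(b)\,G(z_0)\Big(\int_0^de^{-\eta s}\dd s+\frac{e^{-\eta d}}\eta\Big)
=\rho\,\frac{G(z_0)\psi(b)}{\eta}
=\rho\,\mu_\delta\big([z_0,\infty)\big).
\end{align*}
The measures $\mu_{\delta'}$ and $\rho\mu_\delta$ have the same total mass, so $M(z_0)\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
\emph{The deviation.} Let $x$ maximize $(\tau+x)\D(x)$ over $x\ge0$, and put $p=\tau+x$. By \eqref{eq:tstar} and $\D(x^*)<1/m$,
\begin{equation}\label{eq:R}
p\,\D(x)\ \ge\ (\tau+x^*)\D(x^*)=\frac{t^*}m-(t^*-\tau)\D(x^*)\ \ge\ \frac\tau m ,
\end{equation}
and the last inequality is strict if $\tau<t^*$. Since $\tau\D(0)<\tau/m$, we have $0<x<\theta-V$. By Lemma~\ref{lem:gap}, $p<2\le V$.

Take $b$, $\nu$ and $S$ for this $x$, and set
\[
A=S(0)=\int\Fb\dd\nu,\qquad B=-S'(0)=\int f\dd\nu>0 .
\]
The Lipschitz function $F$ is differentiable at $w-x$ almost surely, so $\D'(x)=-(m-1)B$. The first-order condition for $x$ is thus $\D(x)=(m-1)pB$. Because $h(y+x)\ge h(y)$,
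\[
A\ge\int_V^bF^{m-2}(y)\,\Fb(y)\,f(y+x)\dd y
\ge\int_V^bF^{m-2}(y)\,f(y)\,\Fb(y+x)\dd y=\frac{\D(x)}{m-1}=pB .
\]
Here we computed $\D(x)$ by conditioning on the largest of the $m-1$ rival values. In particular, $B/A\le1/\tau$.

\emph{One rival.} We have $\Fb\le G$, because $h\ge\eta$ above $\theta$. Lemma~\ref{lem:logconcave} gives $S(\delta)\le Ae^{-B\delta/A}$. So for every $q>0$,
\begin{align}
\int\big[F(y+q-\tau)-F(y)\big]\dd\nu(y)
&\ge A-S(q-\tau)\ \ge\ B\int_0^{q-\tau}e^{-Bs/A}\dd s\notag\\
&\ge B\int_0^{q-\tau}e^{-s/\tau}\dd s
=B\tau\big(1-e^{1-q/\tau}\big)\ \ge\ B\tau\Big(1-\frac\tau q\Big).\label{eq:tangent}
\end{align}
The comparison of the two integrals also holds for $q<\tau$, since then both the order of the integrands and the orientation are reversed. The last step is $e^{z-1}\ge z$, and is strict unless $q=\tau$.

\emph{All rivals.} Let $H(y)=\E[F(y+P-\tau)]$. By Lemma~\ref{lem:guarantee} and independence, posting $p$ earns at least $p\E[H^{m-1}(w-x)]$. Convexity gives $H^{m-1}\ge F^{m-1}+(m-1)F^{m-2}(H-F)$. By \eqref{eq:tangent} and \eqref{eq:R}, the revenue is therefore at least
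\[
p\,\D(x)+(m-1)p\int(H-F)\dd\nu\ \ge\ \frac\tau m+(m-1)pB\tau\,\big(1-\E[\tau/P]\big).
\]
Take $\gamma=(m-1)pB\tau$. Equality requires $\tau=t^*$ in \eqref{eq:R}, and $P=\tau$ almost surely in~\eqref{eq:tangent}.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:ce}}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $b=\theta-x$. Let $\Delta(s)$ be the sum in the lemma evaluated at the profile $\qs\wedge s$. It equals $m\D(x)$ at $s=\min_iq_i$, and equals the sum we want to bound at $s=\max_iq_i$. Since $\Delta$ is Lipschitz, it suffices to show that $\Delta'\ge0$ almost everywhere in between.

For all but finitely many $s$ we may differentiate under the expectations. This gives one term for each pair $(i,j)$ with $q_i>s>q_j$. Fix such a pair, and put $d=s-q_j>0$ and
\[
Q(y)=\prod_{l\ne i,j}F\big(y-s+\min(q_l,s)\big).
\]
The term is seller $j$'s gain from $i$ minus seller $i$'s loss to $j$:
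\[
\E\big[f(w-x+d)\,Q(w-x+d)\big]-\E\big[f(w-x-d)\,Q(w-x)\big].
\]
Separating the atom of $w$, this equals
\begin{align*}
&\int_{-\infty}^{b+d}f(y)f(y+x-d)Q(y)\dd y+af(b+d)Q(b+d)\\
&\qquad-\int_{-\infty}^{b}f(y-d)f(y+x)Q(y)\dd y-af(b-d)Q(b).
\end{align*}
By \eqref{eq:lc}, $f(y-d)f(y+x)\le f(y)f(y+x-d)$. So it is enough to prove
\begin{equation}\label{eq:atom}
af(b-d)Q(b)\le\int_0^df(b+u)\,f(\theta-d+u)\,Q(b+u)\dd u+af(b+d)Q(b+d).
\end{equation}
We may assume $b-d>V$, since otherwise the left side is zero.

\emph{Case (i).} For $0\le u\le d$ we have $Q(b+u)\ge Q(b)$ and $f(\theta-d+u)\ge f(b-d)$. Let $\sigma=\Fb(b+d)/\Fb(b)\in[0,1]$. Then $f(b+d)\ge h(b)\Fb(b+d)=\sigma f(b)\ge\sigma f(b-d)$. The right side of \eqref{eq:atom} is therefore at least
\[
f(b-d)\,Q(b)\,\big[(1-\sigma)\Fb(b)+\sigma a\big].
\]
Since $\Fb(b)\ge a$, this proves \eqref{eq:atom}.

\emph{Case (ii).} Let $g=F^{m-2}f$, a log-concave function, and let $Z$ be exponential with rate $\eta$. For $0\le u\le d$,
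\[
Q(b+u)\ge Q(b)\,\frac{F^{m-2}(b+u)}{F^{m-2}(b)},\qquad f(\theta-d+u)\ge f(\theta-d)\,e^{-\eta u}.
\]
The first bound is \eqref{eq:lc} for $F$, applied to each factor of $Q$, using $\min(q_l,s)\le s$. The second holds because $f=h\Fb$, where $h$ is nondecreasing and at most $\eta$ up to $\theta$. Taking $u=d$ gives $a=f(\theta)/\eta\ge f(\theta-d)e^{-\eta d}/\eta$. So the right side of \eqref{eq:atom} is at least
\[
C\cdot\E\big[g(b+\min(Z,d))\big],\qquad\text{where }C=\frac{Q(b)f(\theta-d)}{\eta\,F^{m-2}(b)} .
\]
The left side is $Q(b)f(\theta)f(b-d)/\eta$, which is at most $C\,g(b)$ by \eqref{eq:lc}. It remains to show that $\E[g(b+\min(Z,d))]\ge g(b)$.

This is clear if $g$ is nondecreasing on $[b,b+d]$. Otherwise, by log-concavity, $g$ is nonincreasing on $[b+d,\infty)$, and so $g(b+\min(Z,d))\ge g(b+Z)$. Now apply \eqref{eq:lc} to $g$, use $e^{-\eta(y-\theta)}\ge\Fb(y)/a$ for $y\ge\theta$, and substitute $z=\Fb(y)/a$:
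\begin{align*}
\frac{\E[g(b+Z)]}{g(b)}\ge\frac{\E[g(\theta+Z)]}{g(\theta)}
&\ge\frac{1}{a^2(1-a)^{m-2}}\int_\theta^{V+1}F^{m-2}(y)\,\Fb(y)\,f(y)\dd y\\
&=\int_0^1z\Big(1+\frac{a(1-z)}{1-a}\Big)^{m-2}\dd z\ \ge\ \frac12+\frac{(m-2)a}{6(1-a)} .
\end{align*}
The last step is Bernoulli's inequality. The final expression is at least $1$ exactly when $(m+1)a\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Write $t=t^*$ and $x=x^*$. Define a deviation and a weight by
\[
\varphi(q)=\begin{cases}q+x,&q\le V,\\ V-1,&q>V,\end{cases}
\qquad\qquad \omega(q)=\frac1{\min(q,V+1)+x}.
\]

\emph{A bound at each profile.} Fix $\qs$ and let $\qs'=\qs\wedge V$. We claim that for every $i$,
\begin{equation}\label{eq:pointwise}
\omega(q_i)\Rev_i(\varphi(q_i),\qs_{-i})\ge L(q_i'+x;\qs'_{-i}).
\end{equation}
For $q_i\le V$ this is Lemma~\ref{lem:guarantee}. Suppose $q_i>V$, and let $C=\prod_{j\ne i}F(1+q_j')$. By Lemma~\ref{lem:guarantee} and $w\ge V$, the left side is at least $C(V-1)/(V+1+x)$. For $y\le V+1$, inequality \eqref{eq:lc} and $F(V+1)=1$ give $F(y-V+q'_j)\le F(y)F(1+q'_j)$. Taking $y=w-x$ shows that the right side is at most $C\D(x)$. The assumptions on $V$ imply $m(V-1)\ge V+1$, and $t<1$. Hence
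\[
\D(x)=\frac{t}{m(t+x)}\le\frac1{m(1+x)}\le\frac{V-1}{(V+1)(1+x)}\le\frac{V-1}{V+1+x},
\]
which proves \eqref{eq:pointwise}. Summing over $i$ and applying Lemma~\ref{lem:margin} to $\qs'$,
\begin{equation}\label{eq:sum}
\sum_i\omega(q_i)\Rev_i(\varphi(q_i),\qs_{-i})\ \ge\ m\D(x)=\frac t{t+x}.
\end{equation}

\emph{The equilibrium condition.} For $0<s<1/x$, consider the deviation that applies $\varphi$ when $\omega(P_i)>s$ and keeps the price otherwise. It gains at most $\epsilon$. Integrating over $s$ gives
\[
\E\big[\omega(P_i)\Rev_i(\varphi(P_i),\Ps_{-i})\big]\le\E\big[\omega(P_i)\Rev_i(\Ps)\big]+\frac\epsilon x .
\]
No sale takes place at a price above $V+1$, so $\sum_i\E[\omega(P_i)\Rev_i(\Ps)]=\E[Y/(Y+x)]$. With \eqref{eq:sum}, we obtain
\[
\E\Big[\frac Y{Y+x}\Big]\ge\frac t{t+x}-\frac{m\epsilon}x .
\]
Inequality \eqref{eq:volatility} follows by taking expectations in the identity
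\[
Y-t=\frac{(Y-t)^2}{Y+x}+\frac{(t+x)^2}{x}\Big(\frac Y{Y+x}-\frac t{t+x}\Big).
\]

\emph{Equality.} If $\epsilon=0$ and $\E[Y]=t$, then \eqref{eq:volatility} forces $Y=t$ almost surely. Seller $i$ then earns nothing on the event $P_i\ne t$. Switching to the safe price on that event would gain at least $r\Prob[P_i\ne t]$, so the event has probability zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Inequality \eqref{eq:sum} holds in each round, for that round's mechanism. Let expectations include a uniformly random choice of round. The bound on swap regret then says that each deviation used above gains at most $\epsilon$, and the derivation of \eqref{eq:volatility} is unchanged.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Let $v-V$ be uniform on $[0,0.01]\cup[0.99,1]$, and call a value \emph{low} if it lies in the first piece. Let $c=0.3175$, so that $\theta=V+0.36$. A seller who charges $z$ more than a prominent rival, whose price is below $V$, has demand $\D(z)=\E[F(w-z)]$. Direct computation gives
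\begin{gather*}
\D(z)\le\tfrac12\ \text{ for }z\ge-0.63,\qquad \D(0)=\tfrac38,\qquad \D(z)=\tfrac14\ \text{ on }[0.01,0.35],\\
\D(z)=25(0.36-z)\ \text{ on }[0.35,0.36],\qquad \D(z)=0\ \text{ for }z\ge0.36 .
\end{gather*}
The ratio $z\D(z)/(\frac12-\D(z))$ is at most $0.03$ on $[0,0.01]$. It equals $z$ on $[0.01,0.35]$, and it is at most $4z\D(z)\le0.35$ afterwards. So $t^*=0.35$. Under Dictator-$t^*$, price increases are unprofitable by \eqref{eq:tstar}, and price cuts leave demand at most $\frac12$. Hence $t^*$ is sustained.

Now rank the price $0.24$ first, the price $0.40$ second, and all other prices last. Give prominence to the seller with the better rank, breaking ties uniformly. Let each seller post $0.24$ or $0.40$ with equal probability. These prices have demands $\frac58$ and $\frac38$, so both earn $0.15$. Any other price $p$ has demand $\frac12\big(\D(p-0.24)+\D(p-0.40)\big)$, which is bounded as follows.
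\[
\begin{array}{c|cccccc}
p&[0,0.25)&[0.25,0.40)&(0.40,0.41)&[0.41,0.60)&[0.60,0.76)&[0.76,\infty)\\\hline
\text{bound}&1/2&3/8&5/16&1/4&1/8&0
\end{array}
\]
In each range the revenue is at most $0.15$. So this is an equilibrium, and $\E[Y]=0.30$.

In both equilibria the buyer always purchases, and she inspects the second seller exactly when her value for the prominent one is low. Given her values for the prominent seller and the other seller, her choice differs across the equilibria only when both are low. Welfare therefore differs by at most $0.01$, and consumer surplus is higher in the mixed equilibrium by at least $0.04$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Each seller can deviate to the safe price, so $\E[Y]\ge mr$. Write $x=x^*$ and $\xi=\xi(x^*)$, so that $t^*=x(1-\xi)/\xi$. If $\xi\ge1/10$, then $mr\ge x(1-\xi)=\xi t^*\ge t^*/10$.

Otherwise, let $K_0=(1-\xi)/(4\xi)>2$, and let $K$ be an integer within $\frac12$ of $K_0$. By Lemma~\ref{lem:gap},
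\begin{align*}
mr\ge Kx\big(1-(2K+1)\xi\big)
&=x\Big(\frac{(1-\xi)^2}{8\xi}-2\xi(K-K_0)^2\Big)\\
&\ge t^*\Big(\frac{1-\xi}8-\frac{\xi^2}{2(1-\xi)}\Big)
\ge t^*\Big(\frac9{80}-\frac1{180}\Big)>\frac{t^*}{10}.\qedhere
\end{align*}
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:welfare}}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Since $t^*<V$, each seller earns $t^*/m$ at the stated profile, in both mechanisms. A seller who raises its price by $x>0$ has inspection cost $c$, while all its rivals have cost~$0$. Its demand is $\D(x)$, so the deviation is unprofitable by~\eqref{eq:tstar}.

A seller who changes its price by $x<0$ has demand $\widehat{\D}(x)$, where for real $x$ we define
\[
\widehat{\D}(x)=\begin{cases}
\Prob[v_1-x>v_j\text{ for all }j\ne1]&\text{under Demotion-}t^*,\\
\Prob[v_1-x>v_2\text{ and }\theta-x>v_2]&\text{under Dictator-}t^*\text{ with }m=2.
\end{cases}
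\]
Each event describes a convex set of pairs $(\mathbf v,x)$. So $\widehat{\D}$ is a marginal of a log-concave function, and is log-concave. In both cases $\widehat{\D}\ge\D$. The function $R(x)=(t^*+x)\widehat{\D}(x)$ is therefore log-concave on $x>-t^*$, and
\[
0<R(0)\le t^*/m\le R(x^*).
\]
As $x^*>0$, concavity of $\log R$ gives $R(x)\le R(0)\le t^*/m$ for $-t^*<x<0$. The price $0$ earns nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surplus}]
Condition on the prices and the inspection costs. Welfare is the utility that the buyer's policy would obtain if she paid no price. It is thus at most the optimal utility at zero prices, which is $\E[\max_i\min(v_i,\theta_i)]$. This quantity is at most $\E[\max_iv_i]$ for every mechanism, and equals $W$ for the plain presentation. For a prominence mechanism it is at most
\[
\E[\max(v_1,w_2,\dots,w_m)]=W+\E[(v_1-\theta)^+]=W+c .
\]
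The upper bounds in (a) and (b) follow from $\CS=\SW-\E[Y]$ and $\E[Y]\ge t^*$.

When all sellers post $t^*<V$, the buyer's utility is $\E[\max_i\min(v_i,\theta_i)]-t^*$. This meets the bound in (a) under Demotion-$t^*$, and the bound in (b) under Dictator-$t^*$. The profile is an equilibrium of Demotion-$t^*$, and of Dictator-$t^*$ when $m=2$, by Proposition~\ref{prop:attain}. For larger $m$, it is an equilibrium of Dictator-$t^*$ whenever $T(c)\ne\emptyset$, since then $t^*=\min T(c)$.

For (c), no profile in which all sellers post the same positive price is an equilibrium of the plain presentation or of LPF \citep[Propositions~2 and~3]{FFKT}. The equality cases of Theorems~\ref{thm:nash} and~\ref{thm:ce} therefore give $\E[Y]>t^*$. The welfare bounds above then give the strict bounds on $\CS$.
\end{proof}

\end{document}
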